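# Approximation of Stochastic Programming Problems without Lower Semi-continuity

Claude

*Autonomous unpublished manuscript*

**Summary.** Results on the epigraphical approximation of a mean functional usually require the integrand to be lower semi-continuous in the decision variable. We replace this requirement with a necessary and sufficient condition. We consider positive Borel integrands, with a Polish sample space and a Suslin metric decision space, that are pointwise separable near the points where lower semi-continuity fails. The condition is that every sequence of decisions along which lower semi-continuity fails has a subsequence along which the integrand converges pointwise. It characterizes epi-convergence to a truncated relaxation of the mean functional, for all distributions, all constraint sets and all discrete approximations obeying a suitable countable family of scalar limit laws. A dominated form of the condition characterizes epi-convergence to the lower semi-continuous hull of the mean functional. When this form fails, Monte Carlo gives a wrong optimal value for some distribution and some compact constraint set. We apply the result to stationary sequences and, for bounded integrands, to asymptotically mean stationary (**ams**) sequences, without assuming ergodicity.

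## 1 Introduction

A stochastic program asks for the value and the solutions of

$$\inf_{x\in C}\ \mathbb E g(Y,x), \tag{1}$$

where $C$ is a subset of a decision space $\mathbf X$ and $Y$ is a random variable with law $\mathbb P$. In computations, $\mathbb P$ is replaced by a discrete probability $\mathbb P_n$, obtained from a sample or from an integration rule, and one solves

$$\inf_{x\in C}\ \mathbb E_n g(Y,x). \tag{2}$$

We ask which integrands $g$ make this replacement legitimate.

One answer is given by uniform convergence, which restricts the size of the class $\{g(\cdot,x):x\in\mathbf X\}$. Adams and Nobel [1] treat Vapnik–Chervonenkis classes under ergodic sampling. Van Handel [17] shows that a separable, uniformly bounded class on a standard space is Glivenko–Cantelli for every $\mathbb P$ exactly when it contains no Boolean $\sigma$-independent sequence.

Another answer is given by epi-convergence. Here the class may be large, but $g$ must be a normal integrand, that is, lower semi-continuous (lsc) in $x$. Independent samples are treated in [2, 10] and stationary ones in [13, 5]. Choirat, Hess and Seri [6, Theorem 1] cover general discrete approximations by reducing epi-convergence to countably many scalar limits. This approach is developed by Hess and Seri [11], and extended to varying integrands by Feinberg, Kasyanov and Royset [8]. For a fixed integrand, these results rest on lower semi-continuity. A stronger mode of convergence is studied in [16] for Lipschitz integrands.

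Lower semi-continuity is easily lost, for instance when a penalty is charged as soon as demand reaches capacity. In this paper we determine how far it can be relaxed. We call $g$ *quasi-normal* if every convergent sequence of decisions along which lower semi-continuity fails has a subsequence along which $g$ converges pointwise in $y$. We work with positive Borel integrands, a Polish sample space and a Suslin metric decision space, under a separability hypothesis that is void for normal integrands.

In this setting, Theorem 1 shows that quasi-normality is necessary and sufficient for epi-convergence to a truncated relaxation of (1), for all $\mathbb P$ and all $C$. Theorem 2 gives the exact condition for convergence to the usual relaxation of (1), and hence for convergence of the optimal values on all compact sets. Both conditions involve no probability measure. They hold for normal integrands, for the classes of [17], and for integrands that cannot be split into pieces of these two kinds.

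The truncated expectations that we use appear in Zaman [18], who studies suprema of independent averages under regularity conditions. The weak compactness argument and the nested compact sets in Lemma 3 adapt the method of Bourgain, Fremlin and Talagrand [3], in the form given in [17]. The converse uses a form of Rosenthal's dichotomy [15] and a Bernoulli construction as in [17, Section 3.1]. What is new is the one-sided condition and the proof that it characterizes epi-convergence.

Section 2 fixes the notation. Section 3 contains the two theorems and several examples, and Section 4 deals with dependent data. The proofs are in Section 5, and auxiliary results are collected in Appendix A.

## 2 Preliminaries on Epi-convergence

Let $(\mathbf X,d)$ be a separable metric space, with open balls $B(x,r)$, and let $C$ be a non-empty subset. Let $\mathcal V$ be a countable base of non-empty open sets for the relative topology of $C$. For functions $u,u_n:C\to[0,+\infty]$ and $x\in C$, we set

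$$\operatorname{cl}_C u(x)=\sup_{x\in V\in\mathcal V}\ \inf_V u,$$

$$\text{epi-}\liminf u_n(x)=\sup_{x\in V\in\mathcal V}\ \liminf_{n}\ \inf_V u_n,\qquad \text{epi-}\limsup u_n(x)=\sup_{x\in V\in\mathcal V}\ \limsup_{n}\ \inf_V u_n .$$

These three functions are lsc on $C$ and do not depend on $\mathcal V$. The first is the *lsc hull*, or *relaxation*, of $u$. It has the same infimum as $u$. When the last two are equal to $u$, the sequence is said to *epi-converge to $u$ on $C$*. Epi-limits are lsc, so an objective function that is not lsc can only be recovered through a relaxation.

We write $a\wedge b=\min\{a,b\}$ and use the convention $0\cdot\infty=0$. Pointwise convergence always means convergence in $[0,+\infty]$ at every point.

## 3 Main Results

Let $\mathbb P$ be a Borel probability on a space $\mathbf Y$. As in [6], an *approximation scheme* is a sequence of finitely supported transition probabilities

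$$\mathbb P_n(\omega,\cdot)=\sum_{i=1}^{N_n}w_{i,n}\,\delta_{Y_{i,n}(\omega)},\qquad w_{i,n}\ge0,\quad \sum_i w_{i,n}=1,$$

where $\omega$ ranges over a probability space $\Omega$. The nodes may be random or deterministic. Expectations under $\mathbb P$ and $\mathbb P_n$ are denoted by $\mathbb E$ and $\mathbb E_n$.

The scheme *integrates* a Borel function $f:\mathbf Y\to[0,+\infty]$ if $\mathbb E_nf\to\mathbb Ef$ almost surely. The *Monte Carlo scheme* is the sequence of empirical measures of an iid sample from $\mathbb P$. It integrates every such $f$, and so do the empirical measures of any stationary ergodic sequence with marginal $\mathbb P$.

We put

$$h_n(\omega,x)=[\mathbb E_ng(Y,x)](\omega),\qquad \phi(x)=\mathbb Eg(Y,x),\qquad \phi_M(x)=\mathbb E\,[g(Y,x)\wedge M],$$

and define the *truncated relaxation* of $\phi$ on $C$ by

$$\phi_C^*=\sup_{M\ge1}\ \operatorname{cl}_C\phi_M .$$

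One has $\phi_C^*\le\operatorname{cl}_C\phi\le\phi$, and the first inequality is an equality when $g$ is bounded.

**Hypothesis 1:** $\mathbf Y$ is a Polish space, $\mathbf X$ is a Suslin metric space, and $g:\mathbf Y\times\mathbf X\to[0,+\infty]$ is Borel.

**Hypothesis 2:** There are an open set $O\subset\mathbf X$, possibly empty, and a countable set $D\subset O$ such that:

- (i) for every $y$, the function $g(y,\cdot)$ is lsc at each point of $\mathbf X\setminus O$;
- (ii) for every $x\in O$ and every finite $S\subset\mathbf Y$, there is a sequence $u_j\to x$ in $D$ with $g(y,u_j)\to g(y,x)$ for all $y\in S$.

Condition (ii) is a pointwise separability condition of the kind used in [17]. Hypothesis 2 holds whenever $\mathbf X$ is countable, and it holds with $O=\emptyset$ whenever all the functions $g(y,\cdot)$ are lsc.

**Definition 1.** A sequence $x_m\to x$ in $\mathbf X$ is *defective* if

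$$\liminf_m g(y_0,x_m)<g(y_0,x)\quad\text{for some }y_0\in\mathbf Y.$$

The integrand $g$ is *quasi-normal* if every defective sequence has a subsequence $(x_{m_k})$ such that $g(\cdot,x_{m_k})$ converges pointwise to some function $f$. It is *strongly quasi-normal* if the subsequence can be chosen so that, in addition, for some finite constant $c$,

$$g(y,x_{m_k})\le c\,(1+f(y))\qquad\text{for all }y\text{ and }k. \tag{3}$$

The two notions coincide for bounded integrands.

**Theorem 1.** *Under Hypotheses 1 and 2, the following statements are equivalent.*

*(a) The integrand $g$ is quasi-normal.*

*(b) For every $\mathbb P$ and every non-empty $C\subset\mathbf X$, there is a countable family $\mathcal F$ of positive Borel functions with the following property. For any scheme that integrates the members of $\mathcal F$, and for all $\omega$ outside a negligible set, $h_n(\omega,\cdot)$ epi-converges to $\phi_C^*$ on $C$.*

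*(c) For every $\mathbb P$ and every non-empty compact $C\subset\mathbf X$, the Monte Carlo scheme satisfies*

$$\lim_n\ \inf_C h_n=\sup_{M\ge1}\ \inf_C\phi_M\qquad\text{almost surely.}$$

**Theorem 2.** *Under Hypotheses 1 and 2, the following statements are equivalent.*

*(a') The integrand $g$ is strongly quasi-normal.*

*(b') Statement (b) holds with $\operatorname{cl}_C\phi$ in place of $\phi_C^*$.*

*(c') For every $\mathbb P$ and every non-empty compact $C\subset\mathbf X$, the Monte Carlo scheme satisfies*

$$\lim_n\ \inf_C h_n=\inf_C\phi\qquad\text{almost surely.}$$

*Remark 1.* The family $\mathcal F$ consists of indicator functions and of pointwise limits of sections $g(\cdot,x)$. If $g$ is bounded, so are these functions. Scrambled digital sequences on the unit cube then integrate them, by the strong law of Owen and Rudolf [14]. For a deterministic rule the scalar limits have to be checked, as in [6].

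*Remark 2.* The proofs of necessity do not use Hypothesis 2. When (a) or (a') fails, they produce a law $\mathbb P$ and a countable compact set $C$ for which $\limsup_n\inf_Ch_n$ is almost surely strictly smaller than the limit stated in (c) or (c').

*Example 1. (Normal integrands)* If every $g(y,\cdot)$ is lsc, there is no defective sequence, so $g$ is strongly quasi-normal. Fatou's lemma and monotone convergence give $\phi_C^*=\phi$ on $C$. Thus (b) is the conclusion of [6, Theorem 1], where the test functions are sections of $g$ and of its Lipschitz approximations.

*Example 2. (Small classes)* Suppose that $\{g(\cdot,x)\}$ contains no Boolean $\sigma$-independent sequence, as is the case for VC-subgraph classes. By Proposition 3, every sequence of sections has a pointwise convergent subsequence, so $g$ is quasi-normal.

For a concrete case, take $\mathbf Y=\mathbb R$, $\mathbf X=[0,\infty)$ and $g(y,x)=x+K1_{\{y\ge x\}}$ with $K>0$. Hypothesis 2 holds with $O=\mathbf X$ and $D$ the rationals in $\mathbf X$. Passing to monotone subsequences shows that $g$ is strongly quasi-normal. The epi-limit on $\mathbf X$ is $x+K\,\mathbb P(Y>x)$.

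*Example 3. (An integrand of neither kind)* Let $\mathbf Y=[0,1]\cup\{2,3,\dots\}$ and $\mathbf X=\{0\}\cup\{2^{-j}3^{-m}:j\ge2,\ m\ge1\}$. Write $r_j(y)$ for the $j$-th binary digit of $y\in[0,1]$, and set

$$g(y,0)=1_{\{y\ge2\}},\qquad g(y,2^{-j}3^{-m})=\begin{cases}r_j(y),&y\in[0,1],\\ 1_{\{y\ne j\}},&y\ge2.\end{cases}$$

A defective sequence tends to $0$ and uses some value of $j$ infinitely often. The sections are identical along the corresponding subsequence, so both theorems apply.

However, a closed set on which $g$ is normal contains only finitely many points for each $j$. Its complement in any neighbourhood of $0$ therefore carries all the functions $r_j$, and these do not form a Glivenko–Cantelli class for the uniform law. So the result cannot be obtained by applying [6] and [17] to two closed pieces of $\mathbf X$.

*Example 4. (Failure)* Let $\mathbf Y=\mathbf X=[0,1]$ and let $\mathbb P$ be uniform. Put $g(y,x)=\sin^2(y/x)$ for $x>0$ and $g(y,0)=1$. Then $\phi\ge1/4$, whereas $\inf h_n=0$ by Dirichlet's theorem on simultaneous approximation. This integrand is not quasi-normal, although it differs from a normal one only by the deterministic term $1_{\{x=0\}}$.

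*Example 5. (The role of domination)* With the same spaces and law, put $g(y,x)=x^{-1}1_{\{0<y<x\}}$ for $x>0$ and $g(y,0)=1$. This integrand is quasi-normal, but not strongly so. Here $\phi\equiv1$, while $\phi^*_{\mathbf X}(0)=0$ and $\inf h_n=0$ for all $n$.

*Remark 3.* Hypothesis 2 cannot be deleted, as the class of finite sets shows (compare [17]). Let $\mathbf X$ be the one-point compactification of the disjoint union of the cubes $[0,1]^k$, $k\ge1$. For $y\in[0,1]$, put $g(y,x)=0$ if $y$ is a coordinate of $x$, and $g(y,x)=1$ otherwise, including at the point at infinity. A diagonal argument shows that $g$ is quasi-normal. Yet, under the uniform law, $\phi\equiv1$ and $\inf h_n=0$.

## 4 An Application to ams Transformations

Quasi-normality does not depend on $\mathbb P$, so Theorem 1 can be applied to all the ergodic components of a process at once.

Let $\Omega=\mathbf Y^{\mathbb N}$, with coordinates $Y_1,Y_2,\dots$ and shift $T$, and let $\mathbb P_n(\omega,\cdot)=n^{-1}\sum_{i=1}^n\delta_{Y_i(\omega)}$. A probability $\mathbb Q$ on $\Omega$ is **ams** if $n^{-1}\sum_{j<n}\mathbb Q(T^{-j}A)$ converges for every Borel set $A$. The limit $\overline{\mathbb Q}$ is then a stationary probability, which agrees with $\mathbb Q$ on invariant Borel sets (see [9]).

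We denote by $\mathbb P_\omega$ the weak limit of $\mathbb P_n(\omega,\cdot)$ when it exists. We write $\phi^\omega$ and $\phi_C^{*,\omega}$ for the functions $\phi$ and $\phi_C^*$ computed under $\mathbb P_\omega$.

**Corollary 1.** *Let $g$ be quasi-normal and satisfy Hypotheses 1 and 2, and let $C$ be a non-empty Borel subset of $\mathbf X$. Suppose that $\mathbb Q$ is stationary, or that $\mathbb Q$ is **ams** and $g$ is bounded. Then, for $\mathbb Q$-almost every $\omega$, the law $\mathbb P_\omega$ exists and*

$$\frac1n\sum_{i=1}^n g(Y_i(\omega),\cdot)\quad\text{epi-converges to}\quad\phi_C^{*,\omega}\quad\text{on }C.$$

*If $g$ is strongly quasi-normal, the limit equals $\operatorname{cl}_C\phi^\omega$.*

For normal integrands, the stationary case is in [5], and the **ams** case with an ergodic stationary mean is considered in [6]. Some restriction on $g$ is needed in the **ams** case. Indeed, if the data are $1,0,0,\dots$, with $g(1,\cdot)=+\infty$ and $g(0,\cdot)=0$, then $h_n\equiv+\infty$ and $\phi^\omega\equiv0$.

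## 5 Proofs

In the three lemmas below, Hypothesis 1 is in force and $\mathbb P$ and $C$ are fixed. For a finite partition $\pi$ of $\mathbf Y$ into non-empty Borel sets, consider the lower Darboux sum

$$s_\pi(x)=\sum_{A\in\pi}\mathbb P(A)\inf_{y\in A}g(y,x).$$

It increases when $\pi$ is refined. We set $\underline\phi_C=\sup_\pi\operatorname{cl}_Cs_\pi$. The first lemma is a one-sided form of the classical bracketing argument.

**Lemma 1.** *There is a countable family of Borel sets such that any scheme integrating their indicators satisfies, almost surely, $\text{epi-}\liminf h_n\ge\underline\phi_C$ on $C$.*

*Proof.* For each $V\in\mathcal V$, choose a sequence of partitions along which $\inf_Vs_\pi$ tends to $\sup_\pi\inf_Vs_\pi$. Take the family of all their cells. If $\pi$ is one of these partitions, then

$$h_n\ge\theta_n\,s_\pi,\qquad\text{where }\ \theta_n=\min\{\mathbb P_n(A)/\mathbb P(A):A\in\pi,\ \mathbb P(A)>0\}.$$

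Outside a single negligible set, $\theta_n\to1$ for all the chosen partitions. Hence

$$\liminf_n\inf_Vh_n\ge\sup_\pi\inf_Vs_\pi\qquad\text{for every }V\in\mathcal V.$$

It remains to take the supremum over the sets $V$ containing a given point. ∎

**Lemma 2.** *Let $g$ be quasi-normal, and let $x\in C$ satisfy $\phi_C^*(x)<\infty$. There is a sequence $z_m\to x$ in $C$ such that $g(\cdot,z_m)$ converges pointwise to a function $f$ with $\mathbb Ef\le\phi_C^*(x)$. If $g$ is strongly quasi-normal, then $\phi_C^*=\operatorname{cl}_C\phi$ on $C$.*

*Proof.* Since $\operatorname{cl}_C\phi_m(x)\le\phi_C^*(x)$, we can choose $z_m\in C\cap B(x,1/m)$ with $\phi_m(z_m)\le\phi_C^*(x)+1/m$. Apply Fatou's lemma to $g(\cdot,z_m)\wedge m$. Along every subsequence, it gives

$$\mathbb E\liminf_k g(Y,z_{m_k})\le\phi_C^*(x). \tag{4}$$

If $(z_m)$ is not defective, (4) yields $\phi(x)\le\phi_C^*(x)$, and we use the constant sequence equal to $x$ instead. Otherwise we pass to a pointwise convergent subsequence and apply (4) to it.

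If $g$ is strongly quasi-normal, we may arrange that (3) holds in both cases. Since $\mathbb Ef<\infty$, dominated convergence gives $\phi(z_m)\to\mathbb Ef$. Thus $\operatorname{cl}_C\phi(x)\le\phi_C^*(x)$. This inequality is trivial where $\phi_C^*$ is infinite, and the reverse one always holds. ∎

The next lemma is the main step.

**Lemma 3.** *If $g$ is quasi-normal and Hypothesis 2 holds, then $\underline\phi_C\ge\phi_C^*$ on $C$.*

*Proof.* Suppose that $t=\underline\phi_C(x)<\phi_C^*(x)$ for some $x\in C$. Choose $M$ such that

$$t<\operatorname{cl}_C\phi_M(x)\le\phi(x). \tag{5}$$

We shall construct a defective sequence with no pointwise convergent subsequence.

*Step 1: the point $x$ belongs to $O$.* Put $g_k(y)=\inf_{z\in B(x,1/k)}g(y,z)$. By Proposition 2, $g_k$ is measurable for the completion of $\mathbb P$. If $x\notin O$, then $g_k\uparrow g(\cdot,x)$, and (5) gives $\mathbb Eg_k>t$ for some $k$.

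Choose a positive simple Borel function $\tau\le g_k$ with $\mathbb E\tau>t$, and let $\pi$ be the partition into its level sets. Then $s_\pi\ge\mathbb E\tau$ on $B(x,1/k)$. This contradicts $\operatorname{cl}_Cs_\pi(x)\le t$.

*Step 2: two limit functions.* Direct the pairs $\lambda=(\pi,k)$ by refinement of $\pi$ and increase of $k$. For each pair, choose $x_\lambda\in C\cap B(x,1/k)$ with $s_\pi(x_\lambda)\le t+1/k$. Let $\mathcal U$ be an ultrafilter containing all the tails of this directed set. For a non-empty Borel set $A$, define

$$\ell(A)=\lim_{\mathcal U}\ \inf_{y\in A}g(y,x_\lambda)\in[0,+\infty].$$

Darboux sums increase under refinement. Hence, for every fixed $\pi$,

$$\sum_{A\in\pi}\mathbb P(A)\,\ell(A)=\lim_{\mathcal U}s_\pi(x_\lambda)\le t .$$

The functions $\sum_{A\in\pi}\ell(A)1_A$ also increase under refinement, so they form an upward directed family. Its essential supremum $\psi$ is almost everywhere the limit of an increasing sequence from the family. Therefore $\mathbb E\psi\le t$. Using the partition generated by $A$, we also see that

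$$\ell(A)\le\psi\quad\text{almost everywhere on }A. \tag{6}$$

Next, let $v$ be the weak limit in $L^2(\mathbb P)$, along $\mathcal U$, of the bounded family $g(\cdot,x_\lambda)\wedge M$. Since $x_\lambda\to x$ in $C$, (5) gives

$$\mathbb Ev=\lim_{\mathcal U}\phi_M(x_\lambda)\ge\operatorname{cl}_C\phi_M(x)>t.$$

Fix Borel versions of $\psi$ and $v$. Both $v$ and $g(\cdot,x)$ have a larger mean than $\psi$. So there are rationals $\alpha<\beta$ and $\gamma$ for which the sets

$$H=\{\psi<\alpha,\ v>\beta\},\qquad H'=\{\psi<\gamma<g(\cdot,x)\}$$

have positive probability.

*Step 3: simultaneous splitting.* Let $A_1,\dots,A_p\subset H$ and $A'\subset H'$ be Borel sets of positive probability, and let $r>0$. We claim that there is $u\in D\cap B(x,r)$ such that all the sets

$$A_i\cap\{g(\cdot,u)<\alpha\},\qquad A_i\cap\{g(\cdot,u)>\beta\},\qquad A'\cap\{g(\cdot,u)<\gamma\} \tag{7}$$

have positive probability.

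As $u$ ranges over $D$, there are countably many sets of the form (7). Let $N$ be the union of those that are negligible, so that $\mathbb P(N)=0$. By (6) and the definition of $H$ and $H'$,

$$\ell(A_i\setminus N)<\alpha,\qquad \int_{A_i\setminus N}v\,d\mathbb P>\beta\,\mathbb P(A_i),\qquad \ell(A'\setminus N)<\gamma .$$

These are finitely many strict inequalities between limits along $\mathcal U$, and $x\in O$. So we can find one index $\lambda$ with $x_\lambda\in O\cap B(x,r)$, together with points $y_i,\tilde y_i\in A_i\setminus N$ and $y'\in A'\setminus N$, such that

$$g(y_i,x_\lambda)<\alpha,\qquad g(\tilde y_i,x_\lambda)>\beta,\qquad g(y',x_\lambda)<\gamma .$$

By Hypothesis 2(ii), the same inequalities hold with $x_\lambda$ replaced by some $u\in D\cap B(x,r)$. For this $u$, each set in (7) contains a point outside $N$, and hence is not negligible. The claim is proved.

*Step 4: construction of the sequence.* Since $\mathbf Y$ is Polish, every Borel set of positive probability contains a compact set of positive probability. Start with such compact sets $K_\emptyset\subset H$ and $K'_0\subset H'$.

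Suppose that $K'_{m-1}$ and the sets $K_s$, $s\in\{0,1\}^{m-1}$, have been chosen. Step 3 gives $u_m\in B(x,1/m)$ and compact sets of positive probability

$$K_{s0}\subset K_s\cap\{g(\cdot,u_m)<\alpha\},\qquad K_{s1}\subset K_s\cap\{g(\cdot,u_m)>\beta\},\qquad K'_m\subset K'_{m-1}\cap\{g(\cdot,u_m)<\gamma\}.$$

By compactness there is a point $y_0\in\bigcap_mK'_m$. It satisfies $g(y_0,u_m)<\gamma<g(y_0,x)$ for all $m$, so $(u_m)$ is defective.

Given any subsequence $(m_k)$, choose $\sigma\in\{0,1\}^{\mathbb N}$ such that $\sigma_{m_k}$ alternates between $0$ and $1$. Take $y\in\bigcap_mK_{\sigma_1\dots\sigma_m}$. Then $g(y,u_{m_k})$ is alternately below $\alpha$ and above $\beta$, so it does not converge. This contradicts quasi-normality. ∎

**Proof of Theorem 1.**

*(a) implies (b).* Choose at most countably many points $x_j\in C$ such that the pairs $(x_j,\phi_C^*(x_j))$ are dense in

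$$\{(x,\phi_C^*(x)):x\in C,\ \phi_C^*(x)<\infty\}\subset C\times\mathbb R.$$

Let $f_j$ be the function given by Lemma 2 at $x_j$. Let $\mathcal F$ consist of the $f_j$ and of the indicators in Lemma 1, and consider a scheme that integrates them.

Lemmas 1 and 3 give $\text{epi-}\liminf h_n\ge\phi_C^*$ on $C$, almost surely.

For the upper bound, let $z_m\to x_j$ be the sequence that defines $f_j$. Since $\mathbb P_n$ has finite support, every $V\in\mathcal V$ containing $x_j$ satisfies

$$\inf_Vh_n\le\lim_mh_n(\omega,z_m)=\mathbb E_nf_j .$$

Thus, outside a single negligible set,

$$\text{epi-}\limsup h_n(x_j)\le\mathbb Ef_j\le\phi_C^*(x_j)\qquad\text{for all }j.$$

The upper epi-limit is lsc. By the choice of the $x_j$, the inequality extends to every point where $\phi_C^*$ is finite. It is trivial elsewhere.

*(b) implies (c).* The Monte Carlo scheme integrates every member of $\mathcal F$. By Proposition 1, $\inf_Ch_n\to\min_C\phi_C^*$ almost surely.

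Put $t=\sup_M\inf_C\phi_M$, so that $\min_C\phi_C^*\ge t$. The sets $\{\operatorname{cl}_C\phi_M\le t\}$ are non-empty, compact and decreasing in $M$. They have a common point, whence $\min_C\phi_C^*=t$.

*(c) implies (a).* Suppose that $x_k\to x$ is defective, with witness $y_0$, and has no subsequence along which $g$ converges pointwise. After extraction, we may assume that

$$g(y_0,x_k)\to a<b<g(y_0,x)$$

for some real numbers $a$ and $b$. By Proposition 3 and a further extraction, there are $0<\alpha<\beta<\infty$ and a continuous map $\kappa:\{0,1\}^{\mathbb N}\to\mathbf Y$ such that

$$g(\kappa(\sigma),x_k)<\alpha\ \text{ if }\sigma_k=0,\qquad g(\kappa(\sigma),x_k)>\beta\ \text{ if }\sigma_k=1.$$

Choose $\eta,\varepsilon\in(0,1)$ so small that

$$(1-\eta)\beta>\alpha,\qquad (1-\varepsilon)b>t:=(1-\varepsilon)a+\varepsilon\alpha .$$

Let $\mu$ be the law of $\kappa(\sigma)$ when the $\sigma_k$ are independent and equal to $0$ with probability $\eta$. Set $\mathbb P=(1-\varepsilon)\delta_{y_0}+\varepsilon\mu$. For $M>\max\{b,\beta\}$, we have

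$$\phi_M(x)\ge(1-\varepsilon)b>t,\qquad \liminf_k\phi_M(x_k)\ge(1-\varepsilon)a+\varepsilon(1-\eta)\beta>t .$$

Hence, for $k_0$ large enough, the compact set $C=\{x\}\cup\{x_k:k\ge k_0\}$ satisfies

$$\inf_C\phi\ge\inf_C\phi_M>t. \tag{8}$$

Realize the sample as follows. Take independent Bernoulli variables $\xi_i$ with mean $\varepsilon$ and, independently of them, independent copies $\sigma^i$ of $\sigma$. Put $Y_i=y_0$ if $\xi_i=0$, and $Y_i=\kappa(\sigma^i)$ otherwise.

For fixed $n$, the events $\{\sigma_k^1=\dots=\sigma_k^n=0\}$, $k\ge1$, are independent and have probability $\eta^n$. Almost surely, infinitely many of them occur. Letting $k\to\infty$ along these indices, and writing $\bar\xi_n=n^{-1}\sum_{i\le n}\xi_i$, we obtain

$$\inf_Ch_n\le(1-\bar\xi_n)\,a+\bar\xi_n\,\alpha .$$

Therefore $\limsup_n\inf_Ch_n\le t$ almost surely. In view of (8), both (c) and (c') fail. ∎

**Proof of Theorem 2.** Theorem 1 and the last assertion of Lemma 2 show that (a') implies (b'). Proposition 1 shows that (b') implies (c'), because $\min_C\operatorname{cl}_C\phi=\inf_C\phi$.

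Assume (c'). By the last part of the preceding proof, $g$ is quasi-normal. Suppose that some defective sequence $x_k\to x$, with witness $y_0$, has no subsequence that converges pointwise and satisfies (3).

First extract a subsequence along which $g(y_0,x_k)$ converges to a limit smaller than $g(y_0,x)$. This subsequence is still defective. So, after a second extraction, $g(\cdot,x_k)\to f$ pointwise, with $f(y_0)<g(y_0,x)$. Since no subsequence satisfies (3),

$$\sup\Big\{\frac{g(y,x_k)}{1+f(y)}:f(y)<\infty\Big\}\longrightarrow\infty .$$

After a last extraction, there are points $y_k$, $k\ge1$, with

$$f(y_k)<\infty,\qquad g(y_k,x_k)\ge4^k(1+f(y_k)).$$

Define

$$\mu=c\sum_{k\ge1}\frac{2^{-k}}{1+f(y_k)}\,\delta_{y_k},\qquad \mathbb P=(1-\varepsilon)\delta_{y_0}+\varepsilon\mu,$$

where $c$ is the constant that makes $\mu$ a probability. We have $\int f\,d\mu\le c$. So, for $\varepsilon>0$ small enough,

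$$\mathbb Ef\le(1-\varepsilon)f(y_0)+\varepsilon c<(1-\varepsilon)g(y_0,x)\le\phi(x).$$

Moreover, $\phi(x_k)\ge\varepsilon c\,2^k\to\infty$. For $k_0$ large enough, the compact set $C=\{x\}\cup\{x_k:k\ge k_0\}$ therefore satisfies $\inf_C\phi>\mathbb Ef$. On the other hand,

$$\inf_Ch_n\le\lim_kh_n(\omega,x_k)=\mathbb E_nf\longrightarrow\mathbb Ef\qquad\text{almost surely.}$$

This contradicts (c'). ∎

**Proof of Corollary 1.** The set $\Omega_0$ on which $\mathbb P_\omega$ exists is Borel and invariant. On this set, $\omega\mapsto\mathbb P_\omega$ is Borel and $\mathbb P_{T\omega}=\mathbb P_\omega$. Let $G\subset\Omega_0$ be the set on which the stated epi-convergence holds.

Under any stationary ergodic law, $\mathbb P_\omega$ is almost surely the one-dimensional marginal. By Birkhoff's theorem and Theorem 1, the complement of $G$ is negligible for each such law.

Let $\widehat{\mathcal A}$ be the completion of the Borel $\sigma$-algebra of $\Omega$ for $\overline{\mathbb Q}$. The functions $h_n(\omega,x)$ and $\int(g(y,x)\wedge M)\,\mathbb P_\omega(dy)$ are jointly Borel on $\Omega_0\times C$. By Proposition 2, their infima over $x\in V$ are $\widehat{\mathcal A}$-measurable for every $V\in\mathcal V$. The formulas of Section 2 then show that the two epi-limits and $\phi_C^{*,\omega}(x)$ are $\widehat{\mathcal A}\otimes\mathcal B(C)$-measurable. Now $\Omega_0\setminus G$ is the projection of the set where these three functions do not all agree. A second application of Proposition 2 gives $G\in\widehat{\mathcal A}$.

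Every Borel subset of $\Omega\setminus G$ is negligible for all stationary ergodic laws. Since $\overline{\mathbb Q}$ is a mixture of such laws, $\overline{\mathbb Q}(G)=1$. This settles the stationary case.

If $g$ is bounded, then $|h_n(T\omega,\cdot)-h_n(\omega,\cdot)|\le n^{-1}\sup g$, so $T^{-1}G=G$. Choose a Borel set $E\subset G$ with $\overline{\mathbb Q}(E)=1$. The set $\liminf_jT^{-j}E$ is Borel, invariant and contained in $G$. It has probability one under $\overline{\mathbb Q}$, and hence under $\mathbb Q$.

The last assertion of the corollary follows from Lemma 2. ∎

## A Some Auxiliary Results

The first two propositions are classical. For the first, see [7, Chapter 7].

**Proposition 1.** *If $C$ is a compact metric space and $u_n$ epi-converges to $u$ on $C$, then $\inf_Cu_n\to\min_Cu$.*

The second is the measurable projection theorem [4, Theorem III.23].

**Proposition 2.** *Let $(S,\mathcal S,\nu)$ be a complete probability space and let $E$ be a Suslin space. The projection on $S$ of any set in $\mathcal S\otimes\mathcal B(E)$ belongs to $\mathcal S$. In particular, the infimum over $E$ of a jointly measurable function is $\mathcal S$-measurable.*

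The third is a known form of Rosenthal's dichotomy (see [15, 3]). We include a proof of the version that we need.

**Proposition 3.** *Let $\mathbf Y$ be Polish, and let $f_m:\mathbf Y\to[0,+\infty]$ be Borel functions with no pointwise convergent subsequence. There are rationals $0<\alpha<\beta$, a subsequence $(m_k)$ and a continuous map $\kappa:\{0,1\}^{\mathbb N}\to\mathbf Y$ such that*

$$f_{m_k}(\kappa(\sigma))<\alpha\ \text{ if }\sigma_k=0,\qquad f_{m_k}(\kappa(\sigma))>\beta\ \text{ if }\sigma_k=1.$$

*Proof.* There is a finer Polish topology on $\mathbf Y$ for which all the $f_m$ are continuous [12, Section 13]. We work with this topology and a complete metric for it.

For an infinite set $I\subset\mathbb N$ and rationals $\alpha<\beta$, let $Z(I,\alpha,\beta)$ be the set of points $y$ such that both $f_m(y)<\alpha$ and $f_m(y)>\beta$ occur for infinitely many $m\in I$. If $J\setminus I$ is finite, then $Z(J,\alpha,\beta)\subset Z(I,\alpha,\beta)$.

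Enumerate the triples $(W,\alpha,\beta)$, with $W$ in a countable base. Starting from $\mathbb N$, treat the triples in turn. At each step, pass to an infinite subset $J$ of the current set for which $Z(J,\alpha,\beta)\cap W=\emptyset$, if there is one. Let $I$ be an infinite set contained in each of the successive sets up to finitely many elements. It has the following property:

(∗) if $Z(I,\alpha,\beta)$ meets an open set $W$, then so does $Z(J,\alpha,\beta)$ for every infinite $J\subset I$.

Since $(f_m)_{m\in I}$ does not converge pointwise, $Z=Z(I,\alpha,\beta)$ is non-empty for some rationals $0<\alpha<\beta$.

Let $W_1,\dots,W_p$ be open sets meeting $Z$. Start from $J=I$ and treat each $W_i$ in turn. By (∗), we can choose $y\in Z(J,\alpha,\beta)\cap W_i$ and replace $J$ by the infinite set $\{m\in J:f_m(y)<\alpha\}$. We then choose $y'\in Z(J,\alpha,\beta)\cap W_i$ and replace $J$ by $\{m\in J:f_m(y')>\beta\}$. For every $m$ in the final infinite set, all the open sets $W_i\cap\{f_m<\alpha\}$ and $W_i\cap\{f_m>\beta\}$ meet $Z$.

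By induction, starting from $W_\emptyset=\mathbf Y$, we obtain $m_1<m_2<\cdots$ and open sets $W_s$ meeting $Z$, of diameter at most $2^{-k}$ for $s\in\{0,1\}^k$, such that for $s\in\{0,1\}^{k-1}$

$$\overline{W_{s0}}\subset W_s\cap\{f_{m_k}<\alpha\},\qquad \overline{W_{s1}}\subset W_s\cap\{f_{m_k}>\beta\}.$$

Let $\kappa(\sigma)$ be the unique point of $\bigcap_k\overline{W_{\sigma_1\dots\sigma_k}}$. This map has the required properties. It is continuous for the finer topology, and hence for the original one. ∎
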